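# Bounding the Slowdown of Random Exploration When a Subproblem Policy Is Reused

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much learning time can be lost by reusing part of a policy. Bowling and Veloso observed that holding a policy fixed over a subproblem can speed up Q-learning. They bounded the resulting loss in value by how nearly equal the values of the subproblem's boundary states are. We determine the best guarantee on speed that the same condition can give. Our setting is deterministic navigation with reversible moves, and a learner that explores uniformly at random until its first reward.

Without reuse, that reward arrives within $n^3$ expected steps in a problem with $n$ states. With reuse and exactly equal boundary values, so that every fixed action is optimal, the worst case is $\exp(\Theta(n^{2/5}))$ on general graphs, $\exp(\Theta(n^{1/3}))$ on graphs of bounded degree, and $\exp(\Theta(n^{1/4}))$ in eight-direction grid worlds. We also find the order of the exponent for unequal boundary values. As a corollary, the worst-case hitting time of the geodesic-biased random walk with one excited vertex is $\exp(\Theta(n^{2/5}))$, where the earlier bounds were $\exp(\Omega(n^{1/4}\log n))$ and $\exp(O(n\log n))$.

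**Keywords:** policy reuse, exploration, boundary equivalence, hitting times

## 1 Introduction

Reusing part of an old policy is usually seen as giving up some value in exchange for faster learning. Bowling and Veloso [3, 4] studied both sides of this exchange, the gain in speed by experiment and the loss in value by a theorem. In a deterministic problem, if the values on the boundary of the fixed region are within a factor $\alpha$ of each other, then the learned policy is within a factor $\alpha$ of optimal. At $\alpha=1$ no value is lost.

A natural improvement would be a theorem covering speed as well. The case $\alpha=1$ looks especially promising, since the learner is given only correct actions and has fewer left to learn.

We show how far such an improvement can go for deterministic, reversible navigation with random exploration. No polynomial guarantee exists, even at $\alpha=1$. Boundary equivalence does give a stretched-exponential guarantee, and we prove matching upper and lower bounds on its exponent for three classes of state spaces. The lower bounds develop a construction of Beliayeu, Chmel, Narayanan and Petr [2]. The upper bounds come from a sharp estimate of the probability that a random walk crosses a layered graph.

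Section 2 gives an example, and Section 3 defines the model. Section 4 states the bounds and explains where the exponents come from. Section 5 covers earlier work and limitations, and Section 6 summarizes. Full proofs are in the appendices.

## 2 A Motivating Grid World

Figure 1 shows a row of rooms standing on a diagonal corridor. The agent may move to any of the eight surrounding cells that is not a wall. Adjacent rooms are joined at the top by a door.

```
####<###<####
#..g#...#...#
#...#...#...#
#...#...#...#
#...#...#...#
a####...#...#
#.###...#...#
##.##...#...#
###.#...#...#
####.####...#
#####.###...#
######.##...#
#######.#...#
########.####
#########.###
##########.##
###########.#
############b
```

*Figure 1: The example with $m=2$ doors, marked `<`. The old goal is `g`. The new problem starts at `a` and has goal `b`.*

Suppose the agent has solved the problem with goal $g$. Its only optimal action at each door is to step into the room on the left. We hold these actions fixed and move the goal to $b$.

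The test of [3] approves this reuse. All cells next to a door are equally far from $b$, so $\alpha=1$, and the fixed actions remain optimal.

An exploring agent, however, drifts from the corridor into the rooms. Whenever it reaches a door it is sent one room to the left, and it tends to rejoin the corridor farther from $b$. With $m$ doors and rooms of width $m+1$, the world has $O(m^4)$ cells. We will prove that the first reward takes at least $(4/3)^m$ expected steps. Learning from scratch finds it in polynomial time.

## 3 Exploring With Part of a Policy Fixed

**Definition 1.** A *navigation problem* is a finite, connected, simple undirected graph with a goal vertex $b$. Each action moves the agent deterministically to a neighbor. Entering $b$ gives reward 1 and ends the trial. Other rewards are zero, and the discount factor is $\gamma\in(0,1)$. A *grid world* is a navigation problem whose states are points of $\mathbb Z^2$, two of them being adjacent when both coordinates differ by at most one.

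As in [3], the *boundary* $T(S)$ of a set $S$ consists of the states outside $S$ with a neighbor in $S$, and we require $b\notin S\cup T(S)$. An optimal solution of the subproblem $(S,T(S))$ follows a shortest path out of $S$. We call the states of $S$ *fixed* and the others *free*.

**Definition 2.** A *reuse instance* consists of a navigation problem, a set $S$, and a deterministic optimal solution $\pi_S$ of $(S,T(S))$, such that $b$ remains reachable from every state when $\pi_S$ is obeyed. Let $\pi$ be a best policy among those that agree with $\pi_S$ on $S$. The *level* $d(x)$ is the number of steps that $\pi$ takes from $x$ to $b$.

The boundary is *$\alpha$-equivalent* if $V^\pi(t)\ge\alpha V^\pi(t')$ for all $t,t'\in T(S)$. Since $V^\pi(x)=\gamma^{d(x)-1}$ for $x\ne b$, it is $\gamma^L$-equivalent exactly when its levels differ by at most $L$.

The reachability requirement is automatic when $\alpha>0$. The boundary state nearest to $b$ has a path to $b$ that avoids $S$, so it has positive value, and hence so do all boundary states.

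Consider Q-learning from a zero table, with an action rule that treats equal Q values equally. Examples are Boltzmann exploration and $\varepsilon$-greedy selection with uniform tie-breaking. The table stays zero until the first reward [8, 11]. Until then, the agent follows $\pi_S$ at fixed states and moves to a uniformly random neighbor at free states.

**Definition 3.** The *exploration time* of an instance is the expected time for this walk to reach $b$, maximized over start states.

Simple random walk on a connected graph with $E$ edges goes from $x$ to $y$ in at most

$$2E\cdot\operatorname{dist}(x,y)\le n^3 \tag{1}$$

expected steps [1]. This bounds the exploration time from scratch.

## 4 Bounding the Exploration Time

### 4.1 Determining the Worst Case

**Theorem 1.** *Fix one of the three classes below. Let $H(n,L)$ be the largest exploration time of a reuse instance in that class with at most $n$ states and a $\gamma^L$-equivalent boundary. For all sufficiently large $n$ and all integers $0\le L\le n$:*

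| Class | $\theta$ | $\ln H(n,L)$ |
|---|---|---|
| All graphs | $2/5$ | $\Theta(n^{2/5}+L\ln n)$ |
| Maximum degree at most $\Delta$, for fixed $\Delta\ge3$ | $1/3$ | $\Theta(n^{1/3}+L)$ |
| Grid worlds | $1/4$ | $\Theta(n^{1/4}+L)$ |

*The implied constants depend only on the class.*

Appendices A and B prove the theorem. The exponents can be understood from Figure 1. A room multiplies the exploration time by a constant factor when its electrical resistance is comparable to that of the corridor between two rooms. Boundary equivalence forces each room to reach back to one common level, so a typical room is as long as about $m$ corridor segments.

A long room must be wide to have small resistance. Using complete bipartite layers, this takes about $m^{3/2}$ states per room. It takes about $m^2$ states with bounded degree, and about $m^3$ in the plane. For $m$ rooms we get $n\approx m^{5/2}$, $m^3$ and $m^4$.

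The harder direction is that no other arrangement does better. The boundary levels cut the state space into slabs, inside which the walk is unbiased. We show that a slab with $N$ states is crossed with probability at least $\exp(-O(N^\theta))$, from every point of entry.

**Consequences and extensions.** Setting $L=0$ gives the case in which reuse loses no value.

**Corollary 1.** *In each class, the largest exploration time of a reuse instance with at most $n$ states and a 1-equivalent boundary is $\exp(\Theta(n^\theta))$.*

The *geodesic-biased random walk* of [2] takes a prescribed step along a shortest path to $b$ at "excited" vertices, and a uniformly random step elsewhere.

**Corollary 2.** *With one excited vertex, the largest expected hitting time of the geodesic-biased random walk on connected graphs with at most $n$ vertices is $\exp(\Theta(n^{2/5}))$. This also holds if the walk must start at the excited vertex.*

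A fixed region may have several groups of exits, with equal values inside each group and very different values between groups.

**Theorem 2.** *Consider reuse instances with at most $n$ states whose boundary takes at most $k$ distinct values, where $n$ is sufficiently large and $1\le k\le n$. In the three classes of Theorem 1, the logarithm of the largest exploration time is, respectively,*

$$\Theta(k^{3/5}n^{2/5}+k\ln n),\qquad \Theta(k^{2/3}n^{1/3}),\qquad \Theta(k^{3/4}n^{1/4}).$$

The slowdown can be avoided by reusing all optimal solutions of the subproblem together.

**Proposition 1.** *In a reuse instance with $n$ states, replace $\pi_S$ by the policy that chooses uniformly among the actions optimal for $(S,T(S))$. The exploration time is then at most $n^3+n$. If the original boundary was 1-equivalent, all of these actions are optimal for the whole problem.*

### 4.2 Applying the Bounds

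**Fixing one state.** Take the construction for Corollary 2 with $m=100$. It has 102,315 states and 1,012,323 edges, and its start state $v_0$ is 202 steps from the goal. By (1), exploration from scratch takes fewer than $5\times10^8$ expected steps.

Now fix the prescribed optimal action at its one fixed state. Lemma 1 in Appendix A applies with $\ell=2$ and $r_i\le3.2$. Exploration then takes at least $1.625^{100}>10^{21}$ expected steps.

**Tightening the boundary test.** In grid worlds, every requirement between $\alpha=\gamma^{n^{1/4}}$ and $\alpha=1$ gives a worst-case exponent of the same order. Over that range, a stricter test improves the value guarantee greatly, but changes the time exponent by at most a constant factor.

## 5 Discussion

**Correct advice that slows a random walk.** The closest work is that of Beliayeu et al. [2], who discovered that shortest-path advice can make hitting times superpolynomial. They obtained $\exp(\Omega(n^{1/4}\log n))$ with one excited vertex, and $\exp(\Omega(n^{1/4}))$ with maximum degree three. They noted a general upper bound of $\exp(n\log n)$ and asked for the true order.

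The idea of a main path with side routes that carry the walker backward is theirs. We redesign the side routes to obtain larger exponents with an exactly equivalent boundary. Our grid example has the same exponent as their degree-three example. To our knowledge, the exponents $2/5$ and $1/3$ and all three matching upper bounds are new.

Our upper bounds start from the logarithmic energy estimate in Moser's proof of the Harnack inequality [10], a method carried over to graphs by Delmotte [5]. For unbounded degree, we add a weight that concentrates the estimate on states with similar hitting probabilities. This step produces the exponent $2/5$.

**Abstraction and exploration.** Whitehead [11] and Koenig and Simmons [8] showed that uninformed Q-learning can take exponential time in suitably directed or biased state spaces. Jong, Hester and Stone [7] found experimentally that options can hinder exploration, and Li, Poesia and Solar-Lezama [9] analyze when added skills help or hurt. In our instances the original problem is easy to explore, and the difficulty is caused entirely by a reuse that passes the test of [3].

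**Scope.** Our bounds concern the first reward under random exploration. They do not apply to optimistic initialization, which gives polynomial bounds in deterministic domains [8]. We also do not treat noisy actions, such as those in the grid experiments of [3]. The results are worst-case statements and are consistent with the speedups observed there.

## 6 Conclusion

For deterministic, reversible navigation with random exploration, we determined the strongest time guarantee that boundary equivalence implies, up to constants in the exponent. Equal boundary values make reuse lossless. They also limit the time to the first reward to $\exp(O(n^\theta))$, where $\theta$ is $2/5$, $1/3$ or $1/4$ according to the state space. None of these exponents can be lowered.

## A Proof of the Lower Bounds

We use voltages, effective resistance and Thomson's principle [6], with a unit resistor on each edge. Thomson's principle says that the effective resistance is at most the sum of the squared edge flows of any unit flow between the terminals.

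### A.1 Ladders

A *ladder* has three parts.

- The *spine* is a path with marked vertices $v_0,\dots,v_M=b$, consecutive ones being $\ell$ edges apart.
- The *arms* $A_0,\dots,A_{M-1}$ are disjoint connected graphs. Arm $A_i$ meets the spine only in $v_i$.
- The fixed states are additional vertices. Each is moved by $\pi_S$ to a vertex of some arm, and all its other neighbors lie in later arms.

There are no other edges. Consider $A_i$ together with its edges to fixed states that are moved to earlier arms. Let $r_i$ be the resistance in this network between $v_i$ and the set of those fixed states. If there are no such edges, set $r_i=\infty$.

**Lemma 1.** *Starting from $A_0$, or from a fixed state that is moved to $A_0$, the expected time to reach $b$ is at least*

$$\Pi=\prod_{i=1}^{M-1}\left(1+\frac{\ell}{r_i}\right).$$

*Proof.* Set $f_0=0$, $f_1=1$, and

$$f_{i+1}-f_i=(1+\ell/r_i)(f_i-f_{i-1}).$$

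Then $f$ is increasing and $f_M\ge\Pi$. For $i\ge1$, let $q_i$ be the voltage in the network defining $r_i$, with $v_i$ held at 1 and the fixed states at 0. If $r_i=\infty$, take $q_i\equiv1$.

Define $F\ge0$ as follows. It is zero on $A_0$, and it equals $f_{i-1}+(f_i-f_{i-1})q_i$ on $A_i$ for $i\ge1$. It is linear along each spine segment, with $F(b)=f_M$. At a fixed state it equals its value at that state's successor. A fixed state moved to an arm before $A_i$ therefore has $F\le f_{i-1}$.

At a free state $x\ne b$, consider $\sum_{y\sim x}(F(y)-F(x))$. An edge to a fixed state whose successor is $x$ contributes zero. The sum is:

- zero at unmarked spine vertices and on $A_0\setminus\{v_0\}$;
- at most zero on $A_i\setminus\{v_i\}$ for $i\ge1$, because $q_i$ is harmonic there;
- at most zero at $v_i$ for $i\ge1$, because the spine edges contribute $(f_i-f_{i-1})/r_i$ and the other edges contribute at most its negative;
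- equal to $1/\ell\le1$ at $v_0$.

A step from a fixed state leaves $F$ unchanged. So the expected increase of $F$ in any step is at most 1. The walk starts where $F=0$. If $\tau$ is its hitting time of $b$, then

$$\Pi\cdot\Pr(\tau\le t)\le \mathbb E[\min(t,\tau)].$$

Letting $t\to\infty$ proves the lemma. ⋄

### A.2 Three blocks

A *block of order* $m\ge1$ is a ladder with $M=m+1$ and fixed states $s_1,\dots,s_m$, called doors. Door $s_i$ has one neighbor in $A_i$ and one in $A_{i-1}$, and is moved to the latter. Every neighbor of a door in $A_i$ will be at distance $(i+1)\ell$ from $v_i$ within the arm.

With the doors removed, all boundary states are therefore at distance $(m+2)\ell$ from $b$. A door joins two states at equal distance, so it creates no shortcut to $b$. Hence $\pi_S$ is optimal for both the subproblem and the whole problem, and the boundary is 1-equivalent.

**General graphs.** Take $\ell=2$ and $w=\lceil\sqrt m\rceil$. Arm $A_i$ has successive layers of sizes $1,w,\dots,w,1$, with $2i+1$ middle layers. Consecutive layers are completely joined. The first layer is $v_i$ and the last is a tip $t_i$. Door $s_i$ is adjacent to $t_i$ and $t_{i-1}$. Splitting the flow evenly gives

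$$r_i\le \frac2w+\frac{2i}{w^2}+1\le5.$$

The block has $O(m^{5/2})$ states, and $\Pi\ge(7/5)^m$.

**Maximum degree three.** Take $\ell=4$. For arm $A_i$, let $j=\lfloor\log_2(i+1)\rfloor$ and take two complete binary trees of depth $j$. Join their corresponding leaves by $2^j$ disjoint paths of length $4(i+1)-2j-2\ge2$. Join one root by an edge to $v_i$, and the other by an edge to a tip $t_i$. Attach the doors as before.

All degrees are at most three. An evenly split unit flow has energy at most 1 in each tree, so

$$r_i\le 2+2+\frac{4(i+1)}{2^j}+1\le13.$$

The block has $O(m^3)$ states, and $\Pi\ge(17/13)^m$.

**Grid worlds.** Take $\ell=m+2$. The spine is $\{(x,-x):0\le x\le(m+1)\ell\}$, with $v_i=(i\ell,-i\ell)$. Arm $A_i$ consists of $v_i$ and the room

$$\{(x,y):\ i\ell<x<(i+1)\ell,\ \ -i\ell<y\le\ell\}.$$

The doors are $s_i=(i\ell,\ell+1)$.

Different rooms are separated by a column of walls. A room cell has $x+y\ge2$, with equality only at the bottom left corner. So the only edge from room $i$ to the spine joins that corner to $v_i$. Each door is adjacent to exactly the two nearest top corners. Every cell in the top row of room $i$ is at distance $(i+1)\ell$ from $v_i$.

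Send a unit flow from $v_i$ along the bottom row, equally up the $\ell-1$ columns, and along the top row to $s_i$. Thomson's principle gives

$$r_i\le2\ell+\frac{(m+1)\ell}{\ell-1}=3\ell.$$

The block has $O(m^4)$ states, and $\Pi\ge(4/3)^m$.

### A.3 Combining blocks

Chain $q$ blocks by identifying the last spine vertex of each with the first of the next. In the grid, translate the blocks along the diagonal. The result is a ladder in the same class, and its fixed actions are still optimal. For a constant $C_0$, it has at most $C_0qm^{1/\theta}$ states, and $\ln\Pi=\Omega(qm)$. Its boundary has $q$ levels, spaced $(m+1)\ell$ apart.

- Taking $q=1$ and $m=\lfloor(n/C_0)^\theta\rfloor$ gives $\ln H(n,L)=\Omega(n^\theta)$ for every $L$.
- Taking $m=1$ and $q=1+\lfloor cL\rfloor$, with $c>0$ a small constant, gives $\ln H(n,L)=\Omega(L)$.
- Taking $q=\min(k,\lfloor n/C_0\rfloor)$ and $m=\lfloor(n/(C_0q))^\theta\rfloor$ gives the term $k^{1-\theta}n^\theta$ of Theorem 2.

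For the remaining terms on general graphs, let $L'=\min(L,\lfloor n/4\rfloor)$. Use a spine $v_0,\dots,v_{L'+1}$ with $\ell=1$ and one-vertex arms. Add $\lfloor n/2\rfloor$ fixed states, each adjacent to $v_0,\dots,v_{L'}$ and moved to $v_0$.

This policy leaves $S$ in one step, so it is optimal for the subproblem. The boundary levels are $1,\dots,L'+1$. Since $r_i=1/\lfloor n/2\rfloor$, we have $\Pi\ge(n/2)^{L'}$. This gives $\Omega(L\ln n)$, and taking $L=k-1$ gives $\Omega((k-1)\ln n)$.

The larger of two lower bounds is at least half their sum, and $\ln n=O(n^{2/5})$. The lower bounds in Theorems 1 and 2 follow. ⋄

## B Proof of the Upper Bounds

Here $\lesssim$ hides a constant that depends only on the class.

### B.1 Crossing a slab

A *slab* is a finite simple graph partitioned into layers $X_0,\dots,X_D$, with $D\ge2$, that satisfies two conditions. Edges lie within a layer or join consecutive layers. For $1\le r<D$, each vertex of $X_r$ has a neighbor in $X_{r+1}$.

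Let $h(x)$ be the probability that simple random walk from $x$ reaches $X_D$ before $X_0$.

**Lemma 2.** *In a slab with $N$ vertices, $-\ln h(x)\lesssim N^\theta$ for every $x\in X_1$. Here $\theta=2/5$ in general, $\theta=1/3$ for maximum degree at most $\Delta$, and $\theta=1/4$ for subgraphs of grid worlds.*

*Proof.* Outside $X_0$, the function $h$ is positive and satisfies

$$\sum_{y\sim x}\left(\frac{h(y)}{h(x)}-1\right)\le0. \tag{2}$$

Equality holds in the inner layers, and on $X_D$ the function takes its maximum value 1. Write $u=\ln h$ outside $X_0$.

Choose a path $x=x_1,\dots,x_D$ with $x_r\in X_r$. By (2), $h(x_r)\ge h(x_{r+1})/N$. For $R=4,8,16,\dots$ with $R<D$, let $P_R$ be the part of the path from $x_R$ to $x_{\min(2R,D)}$. Let $B_R$ be the absolute difference of $u$ at the two ends of $P_R$. Since $u(x_D)=0$,

$$-u(x_1)\le3\ln N+\sum_R B_R.$$

It suffices to show that $\sum_R B_R\lesssim N^\theta$.

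**An energy inequality.** Let $\psi$ take nonnegative integer values, vanish on $X_0\cup X_1$, and change by at most 1 across each edge. Let $\chi$ be positive outside $X_0$ and satisfy

$$|\ln\chi(x)-\ln\chi(y)|\le\tfrac14|u(x)-u(y)|.$$

Put $\Phi(\delta)=4\sinh(\delta/2)\sinh(\delta/4)$ and $\delta_{xy}=|u(x)-u(y)|$. We claim that

$$\sum_{\psi(x)=\psi(y)}\psi(x)^2\chi(x)\chi(y)\Phi(\delta_{xy})
\le15\sum_{\psi(x)\ne\psi(y)}\chi(x)\chi(y)+\sum_{\psi(x)=1,\ \psi(y)=0}\chi(x)^2, \tag{3}$$

where the sums run over edges $xy$ that do not touch $X_0$.

To prove this, multiply (2) by $\psi(x)^2\chi(x)^2$, sum over $x\notin X_0$, and group the terms by edge. Edges touching $X_0$ contribute nothing. Label any other edge so that $\delta=u(x)-u(y)\ge0$, and put $a=\psi(x)$ and $c=\psi(y)$. Its contribution is

$$\begin{aligned}
J&=a^2\chi(x)^2(e^{-\delta}-1)+c^2\chi(y)^2(e^{\delta}-1)\\
&\ge 2\chi(x)\chi(y)\sinh(\delta/2)\left[c^2e^{\delta/4}-a^2e^{-\delta/4}\right].
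\end{aligned}$$

There are four cases.

- If $a=c$, then $J\ge a^2\chi(x)\chi(y)\Phi(\delta)$.
- If $a<c$, then $J\ge0$.
- If $a=1$ and $c=0$, the first line gives $J\ge-\chi(x)^2$.
- If $a=c+1$ and $c\ge1$, the bracket is at least $c^2-a^2\ge-3c$. It is negative only if $e^{\delta/2}<(a/c)^2$, and then $2\sinh(\delta/2)\le(a/c)^2-(c/a)^2\le5/c$. Hence $J\ge-15\chi(x)\chi(y)$.

The contributions sum to at most zero, which proves (3).

The function $\Phi(\delta)=2\cosh(3\delta/4)-2\cosh(\delta/4)$ is increasing and convex on $[0,\infty)$. It is at least $\delta^2/2$ and grows exponentially. Thus $\delta^2\lesssim\Phi(\delta)$ and $\delta^6\lesssim\Phi(\delta)$.

**Bounded degree.** Take $\chi\equiv1$ and

$$\psi(y)=\max\{0,\ R/2-\operatorname{dist}(y,P_R)\},$$

with distance measured in the slab. This function vanishes on layers $0,\dots,R/2$ and equals $R/2$ on $P_R$. Let $W$ be the number of vertices where it is positive. The right side of (3) is at most $16\Delta W$. The path $P_R$ has at most $R$ edges, so convexity gives

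$$\Phi(B_R/R)\le 64\Delta W/R^3. \tag{4}$$

Use $W\le N$ and put $R_*=N^{1/3}$. The two lower bounds on $\Phi$ give

$$B_R\lesssim R_*\min\{(R_*/R)^{1/2},\ (R/R_*)^{1/2}\}.$$

Summing over powers of two gives $O(N^{1/3})$.

**Grid worlds.** Here $\Delta\le8$. The support of $\psi$ lies within distance $3R/2$ of $x_R$, so $W\le\min(N,16R^2)$. Now (4) gives

$$B_R\lesssim\sqrt{W/R}\lesssim\min\{\sqrt R,\ \sqrt{N/R}\}.$$

Summing over powers of two gives $O(N^{1/4})$.

**General graphs.** Fix $R$ with $B=B_R>0$. For real $z$, define

$$\chi_z(y)=e^{-|u(y)-z|/4},\qquad \nu(z)=\sum_{y\notin X_0}\chi_z(y).$$

Each $\chi_z$ is admissible in (3). Since $\int\nu(z)\,dz\le8N$, the set where $\nu(z)>32N/B$ has measure at most $B/4$.

Associate with each edge of $P_R$ the interval between the values of $u$ at its ends. These intervals cover an interval of length $B$. Those shorter than $B/(2R)$ have total length at most $B/2$. We can therefore choose $z$ with $\nu:=\nu(z)\le32N/B$ that lies in the interval of an edge $xy$ of $P_R$ with $\delta_{xy}\ge B/(2R)$. Take $\chi=\chi_z$. On that edge,

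$$\chi(x)\chi(y)\Phi(\delta_{xy})=\Psi(\delta_{xy}),\qquad
\Psi(\delta):=2\sinh(\delta/2)(1-e^{-\delta/2}).$$

The function $\Psi$ is increasing.

For $r\ge1$, let $n_r=|X_r|$ and $\nu_r=\sum_{y\in X_r}\chi(y)$. Call an index $r\in\{R/2,\dots,R-1\}$ *good* if

$$n_r+n_{r+1}\le16N/R\quad\text{and}\quad \nu_r+\nu_{r+1}\le16\nu/R.$$

Each condition fails for at most $R/8$ indices, so at least $R/4$ indices are good. On layer $X_j$, let $\psi$ be the number of good indices less than $j$. Then $\psi$ is admissible, and on $P_R$ it is a constant of size at least $R/4$.

The edges on which $\psi$ changes join $X_r$ to $X_{r+1}$ for a good $r$. Because the graph is simple, the sum of $\chi(x)\chi(y)$ over the edges for one such $r$ is at most $\nu_r\nu_{r+1}\le(16\nu/R)^2$. The last sum in (3) involves only the first good $r$. Since $\chi\le1$, it is at most $\nu_{r+1}n_r\le256\nu N/R^2$.

Keeping only the chosen edge on the left side of (3), we obtain

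$$R^2\,\Psi\!\left(\frac{B}{2R}\right)\lesssim\frac{\nu^2}{R}+\frac{\nu N}{R^2}\lesssim\frac{N^2}{B^2R}+\frac{N^2}{BR^2}.$$

With $\sigma=B/R$ and $R_*=N^{2/5}$, this becomes

$$\frac{\sigma^2\,\Psi(\sigma/2)}{1+\sigma}\lesssim\left(\frac{R_*}{R}\right)^5.$$

The left side is continuous and positive for $\sigma>0$, has order $\sigma^4$ near zero, and grows exponentially. It is therefore at least a constant times each of $\sigma^4$ and $\sigma^{10}$. It follows that

$$B_R\lesssim R_*\min\{(R_*/R)^{1/4},\ (R/R_*)^{1/2}\}.$$

Summing over powers of two gives $O(N^{2/5})$. ⋄

### B.2 From slabs to the goal

Let $\Lambda$ be a set of levels that contains 0 and every boundary level. A *gap* is a pair of consecutive elements $\lambda'<\lambda$ of $\Lambda$ with $\lambda-\lambda'\ge2$.

**Lemma 3.** *If $\Lambda$ has $g$ gaps and the maximum degree is at most $\Delta$, then the logarithm of the exploration time is*

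$$O\big(\ln n+|\Lambda|\ln\Delta+g^{1-\theta}n^\theta\big).$$

*Proof.* Let $K$ be the set of free states whose level is in $\Lambda$. It contains $b$ and $T(S)$. Adjacent free states differ in level by at most one, because $\pi$ is unconstrained at both.

For a gap $\lambda'<\lambda$, take the subgraph induced by the free states with levels in $[\lambda',\lambda]$, placing level $\lambda-r$ in layer $r$. A state in an inner layer is not on the boundary. All its neighbors are therefore free and lie in this subgraph, and one of them is a level lower. So the subgraph is a slab, and on its inner layers the exploring agent performs the simple random walk of Lemma 2.

Each state belongs to at most two of these slabs. By concavity, their sizes satisfy $\sum_j N_j^\theta\le g^{1-\theta}(2n)^\theta$.

Suppose the agent is at a state of $K$ with level $\lambda>0$. With probability at least $1/\Delta$, it takes the step chosen by $\pi$, to a state $y$ of level $\lambda-1$. There are three possibilities.

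- If $y\in K$, the agent has reached a lower level of $K$.
- If $y\in S$, then $\pi_S$ carries it to a boundary state of still lower level.
- Otherwise $y$ is in layer 1 of the slab below $\lambda$. By Lemma 2, the next visit to $K$ is at the bottom of that slab with probability at least $\exp(-CN_j^\theta)$.

A descending sequence uses each level and each slab at most once. By induction on the level, from any state of $K$ the agent reaches $b$ within $|\Lambda|$ further visits to $K$ with probability at least

$$p=\Delta^{-|\Lambda|}\exp\Big(-C\sum_jN_j^\theta\Big).$$

The expected number of further visits is thus at most $|\Lambda|/p$.

From a fixed state, the agent reaches $K$ within $n$ steps. From a free state outside $K$, it performs simple random walk on the whole graph until it reaches $K$. By (1), this takes at most $n^3$ expected steps. The exploration time is therefore at most $(n^3+1)(1+|\Lambda|/p)$. ⋄

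For Theorem 1, let $\Lambda$ consist of 0 and all integers from the lowest boundary level to the highest. Then $|\Lambda|\le L+2$ and $g\le1$.

For Theorem 2, let $\Lambda$ consist of 0 and the boundary levels. Then $|\Lambda|\le k+1$ and $g\le k$, and also $k\le k^{1-\theta}n^\theta$.

Use $\Delta=n$ for general graphs and $\Delta=8$ for grid worlds. This completes both theorems. ⋄

## C Proofs of Corollary 2 and Proposition 1

*Corollary 2.* In the general-graph block, merge all doors into one vertex, adjacent to $t_0,\dots,t_m$ and moved to $t_0$. This is a step along a shortest path to $b$. The graph is still a ladder with $r_i\le5$, so Lemma 1 gives the lower bound, including from the excited vertex.

For the upper bound, levels equal graph distances because the excited step is optimal. The neighbors of one vertex occupy at most three levels. Apply Lemma 3 with $|\Lambda|\le4$. Its proof is unchanged if $b$ is one of these neighbors. ⋄

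*Proposition 1.* The agent first leaves $S$ within $n$ steps. Any fixed state that it enters afterward is adjacent to $T(S)$, and the optimal subproblem actions there are exactly the edges to $T(S)$. From then on, the agent performs simple random walk on the graph with all edges inside $S$ deleted.

Every free state is connected to $b$ in this graph, because the path taken by $\pi$ also leaves $S$ immediately after each entry. The time bound follows from (1).

If all boundary states have the same level $D$, then $d(s)=D+\operatorname{dist}(s,T(S))$ on $S$. So $d$ changes by at most one across every edge, and it equals the graph distance to $b$. Every action that is optimal for the subproblem lowers $d$ by one, and is therefore optimal for the whole problem. ⋄
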